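# Optimistic Optimization below the Near-Optimality Dimension, without the Knowledge of the Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a deterministic function from $n$ evaluations, when the function is locally smooth for an unknown semi-metric. For near-optimality dimension $d>0$, the guarantees of SOO and its successors are at best of order $n^{-1/d}$. We describe a randomized algorithm, WOO, which pays for the number of near-optimal cells divided by the multiplicity of the good branches. If the maximizers carry a measure of dimension $s$, a parameter-free version has loss $O((n/\log^2 n)^{-1/(d-s)})$ when $s<d$, and $\exp(-\Omega(n^{1/3}))$ when $s=d$. For unknown smoothness, we prove that the first rate is optimal up to constants and that the exponent $1/3$ in the second is optimal. Deterministic algorithms cannot beat $n^{-1/d}$, even when $s=d$ and the smoothness is known.

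## 1 Introduction

An algorithm evaluates a function $f:\mathcal X\to\mathbb R$ at sequentially chosen states. When its budget $n$ is spent, it returns a state $x(n)$ and incurs the loss

$$r_n=f^*-f(x(n)),\qquad f^*=\sup_{\mathcal X} f .$$

Munos [Mun11] studied this problem for functions that are smooth around a maximizer with respect to a semi-metric $\ell$, given a hierarchical partition of $\mathcal X$. Let $\delta(h)$ bound the $\ell$-radius of the cells of depth $h$, and let $I_h$ be the set of those cells whose representative state is $\delta(h)$-optimal. His main result [Mun11, Lemma 2 and Theorem 2] is that the SOO algorithm, with depth parameter $h_{\max}\ge h$ and no knowledge of $\ell$, satisfies

$$r_n\le\delta(h)\quad\text{as soon as}\quad n\ge h_{\max}S_h,\qquad S_h=\sum_{l<h}|I_l| .\tag{1}$$

When $\delta$ decreases geometrically and $|I_h|=O(\delta(h)^{-d})$, the logarithmic and constant factors in this bound have received much attention. SequOOL [BGV19] has loss $O((n/\log^2 n)^{-1/d})$ for $d>0$ and $\exp(-\Omega(n/\log n))$ for $d=0$. Fiegel, Gabillon and Valko [FGV20] observe that a different schedule gives $\exp(-\Omega(n))$ for $d=0$. They also prove that $n^{-1/d}$ cannot be beaten in the worst case over all functions with a given $d>0$.

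These bounds pay for following one specified maximizer, although reaching any near-optimal state would do. If the maximizers form a curve, for example, then $d>0$, and the bounds deteriorate precisely because there are many solutions. One would like to thin out the search at random. The difficulty is that the right amount of thinning depends, at each depth, on the unknown sets $I_h$.

We make three contributions.

1. We replace $S_h$ in (1) by a smaller quantity $R_h$, in which each $|I_l|$ is divided by the multiplicity of the good branches at depth $l$. A budget of order $hR_h\log(2S_h/R_h)$ is sufficient (Theorem 1) and necessary (Theorem 3). This is always $O(hS_h)$, and it can be exponentially smaller in $h$, even with a unique maximizer. No assumption is added to those of [Mun11].
2. We deduce that a parameter-free algorithm replaces $d$ by $d-s$, where $s$ is a dimension of the set of maximizers (Corollary 2). No deterministic algorithm can do so (Theorem 2).
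3. We determine the resulting rates for unknown smoothness (Theorem 4), as summarized below.

| | $0<s<d$ | $0<s=d$ |
|---|---|---|
| SequOOL [BGV19] | $(n/\log^2n)^{-1/d}$ | $(n/\log^2n)^{-1/d}$ |
| Lower bound, deterministic algorithms | $n^{-1/d}$ | $n^{-1/d}$ |
| **Upper bound, this paper** | $(n/\log^2n)^{-1/(d-s)}$ | $\exp(-\Omega(n^{1/3}))$ |
| Lower bound, unknown smoothness | $(n/\log^2n)^{-1/(d-s)}$ | $\exp(-O(n^{1/3}\log^2n))$ |

## 2 Assumptions about the partition, the function and its maximizers

The algorithm is given an infinite $K$-ary tree, $K\ge2$. A node $v$ has a depth $|v|$, a cell $X_v\subseteq\mathcal X$ and a state $x_v\in X_v$. The cell of the root is $\mathcal X$, and the cells of the children of $v$ partition $X_v$. To *expand* a node is to evaluate $f$ at the states of its $K$ children. As in [Mun11], our upper bounds count expansions.

An *instance* consists of $f$, $\ell$ and $\delta$ satisfying the four assumptions of [Mun11].

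**Assumption 1.** The function $\ell:\mathcal X^2\to\mathbb R^+$ is symmetric and vanishes exactly on the diagonal.

**Assumption 2.** The set $\mathcal X^*$ of maximizers $y$ such that $f^*-f(x)\le\ell(x,y)$ for all $x$ is nonempty.

**Assumption 3.** The sequence $\delta(h)>0$ is decreasing, and $\ell(x_v,x)\le\delta(|v|)$ for all $x\in X_v$.

**Assumption 4.** For some $\nu>0$, each $X_v$ contains the $\ell$-ball of center $x_v$ and radius $\nu\delta(|v|)$.

Write $I_h=\{v:|v|=h,\ f(x_v)\ge f^*-\delta(h)\}$. Call a node *good* if it and all its ancestors belong to $\bigcup_h I_h$. By Assumptions 2 and 3, every node whose cell meets $\mathcal X^*$ is good.

**Definition 1** (Reduced count). Let $\mu$ be a probability distribution on the good nodes of depth $h\ge1$. For $|v|\le h$, let $\mu(v)$ be the mass of the depth-$h$ nodes in the subtree of $v$, and put $m_l(\mu)=\max_{|v|=l}\mu(v)$. The reduced count is

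$$R_h=\min_\mu\sum_{l<h}|I_l|\,m_l(\mu).$$

We have $1/|I_l|\le m_l(\mu)\le1$, so $h\le R_h\le S_h$. A point mass gives the value $S_h$.

**Definition 2** (Exponents). An instance has exponents $(d,s)$, with constants $(C,A)$, if there is a probability measure $\mu$ on $\mathcal X^*$ such that, for all $h$ and $v$,

$$|I_h|\le C\delta(h)^{-d},\qquad \mu(X_v)\le A\,\delta(|v|)^{s}.\tag{2}$$

The first inequality holds when $d$ is the near-optimality dimension of [Mun11] (it is Lemma 1 there), or its partition-based version [GVM15, BGV19]. The second always holds with $s=0$ and $A=1$. Together they give

$$R_h\le AC\sum_{l<h}\delta(l)^{-(d-s)} .\tag{3}$$

In particular, $s\le d$ when $\delta(h)\to0$.

The exponent $s$ is a Hausdorff dimension measured in the scale of $\ell$. By Frostman's lemma [Mat95], a compact subset of $\mathbb R^D$ of Hausdorff dimension greater than $t$ carries a probability measure giving mass $O(\rho^t)$ to every ball of radius $\rho$. Hence, for dyadic cubes and $\ell(x,y)=c\|x-y\|^\beta$, any $0\le s<\dim_H(\mathcal X^*)/\beta$ is allowed.

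## 3 When the search is randomized

### 3.1 The WOO algorithm

Weighted Optimistic Optimization (WOO, Figure 1) visits the depths one after another. Each candidate node carries a weight, which is the number of nodes of the full tree that it stands for. The total weight of the candidates better than $v$ therefore estimates the rank of $v$ in its whole level. Candidates of estimated rank about $W$ are merged into blocks of weight about $W/M$, and one node per block is expanded. Every possible set $I_l$ is thus subsampled at its own rate, simultaneously.

> **Parameters:** positive integers $H,M,J$.
>
> **Initialization:** the list $\mathcal L_0$ contains the root, with weight 1.
>
> **For** $l=0,\dots,H-1$:
>
> 1. Sort $\mathcal L_l$ by decreasing $f(x_v)$, breaking ties by a fixed rule.
> 2. Cut blocks from the front of the list until it is empty or $2MJ$ blocks have been cut. Drop any remaining nodes.
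>    - The first $2M$ blocks are single nodes.
>    - Afterwards, let $W$ be the total weight of the earlier blocks. The next block is the longest initial part of the remaining list with weight at most $W/M$. If the first node already weighs more, it forms the block alone.
> 3. In each block, independently, draw one node with probability proportional to its weight. Expand it and put its $K$ children in $\mathcal L_{l+1}$, each with the weight of the whole block.
>
> **Return** the best evaluated state.

Figure 1: The WOO algorithm. It makes at most $n=2HMJ$ expansions.

### 3.2 Analysis of WOO

Let $w(v)$ be the weight of $v$ if $v\in\mathcal L_{|v|}$, and $0$ otherwise. Put $\widehat N_l=\sum_{v\in I_l}w(v)$.

**Lemma 1.** *For every $l<H$:*

*(a) $\mathbb E\widehat N_l\le|I_l|$.*

*(b) A block that meets $I_l$ and has at least two nodes weighs at most $\widehat N_l/M$.*

*(c) If $\widehat N_l\le M2^J$, no node of $\mathcal L_l\cap I_l$ is dropped.*

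*Proof.* A node $v$ in a block $B$ is drawn with probability $w(v)/w(B)$, and its children then get weight $w(B)$. The conditional expected weight of each child is thus $w(v)$, or $0$ if $v$ is dropped. By induction $\mathbb Ew(v)\le1$ for all $v$, which gives (a).

The candidates in $I_l$ form an initial part of the sorted list. If a block meets $I_l$, all earlier blocks lie in $I_l$, so $W\le\widehat N_l$. This gives (b).

For (c), let $W_i$ be the weight of the first $i$ blocks, and suppose that a node of $I_l$ is dropped. Then there are $2MJ$ blocks, all contained in $I_l$. Weights of candidates are positive integers, so $W_{2M}\ge2M$. For $i\ge2M$, block $i+1$ and the first node of block $i+2$ together weigh more than $W_i/M$. Hence $W_{i+2}\ge(1+1/M)W_i$, and

$$\widehat N_l>W_{2MJ}\ge2M(1+1/M)^{M(J-1)}\ge M2^J.\qquad\square$$

We can now state the main result.

**Theorem 1.** *For every instance and every $1\le h\le H$, the loss of WOO satisfies*

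$$\mathbb P\big(r_n>\delta(h)\big)\le\frac{R_h+2^{-J}S_h}{M}.\tag{4}$$

*Moreover, $r_n\le\delta(h)$ holds surely if $|I_l|\le2M$ for all $l<h$.*

*Proof.* Let $\mu$ attain the minimum in Definition 1. Write $m_l=m_l(\mu)$ and

$$Z_l=\sum_{|v|=l}w(v)\mu(v),\qquad 0\le l\le h .$$

Only nodes of $I_l$ contribute to $Z_l$, and $Z_0=1$. If $Z_h>0$, a node of $I_h$ has been evaluated, so $r_n\le\delta(h)$.

Let $\mathcal F_l$ be generated by the draws at depths below $l$. It determines $Z_l$, $\widehat N_l$ and the blocks of depth $l$. Let $V_B$ be the node drawn in block $B$. Since the masses of the children of a node add up to its own mass,

$$Z_{l+1}=\sum_Bw(B)\,\mu(V_B),$$

and the terms are independent given $\mathcal F_l$. On the event $\widehat N_l\le M2^J$, Lemma 1(c) gives $\mathbb E[Z_{l+1}\mid\mathcal F_l]=Z_l$. Single-node blocks contribute no variance, so Lemma 1(b) gives

$$\operatorname{Var}(Z_{l+1}\mid\mathcal F_l)\le\sum_{|B|\ge2}w(B)\sum_{v\in B}w(v)\mu(v)^2\le\frac{\widehat N_l\,m_l}{M}\,Z_l .\tag{5}$$

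Let $\varphi(z)=z\ln z-z+1$. Then $\varphi\ge0$, $\varphi(1)=0$ and $\varphi(0)=1$. If $Y\ge0$ has mean $z>0$, the inequality $Y\ln(Y/z)\le Y(Y/z-1)$ yields

$$\mathbb E\varphi(Y)\le\varphi(z)+\operatorname{Var}(Y)/z .$$

Together with (5), this shows that on the event $\widehat N_l\le M2^J$,

$$\mathbb E[\varphi(Z_{l+1})\mid\mathcal F_l]\le\varphi(Z_l)+\widehat N_l\,m_l/M .\tag{6}$$

Inequality (6) also holds when $Z_l=0$, since then $Z_{l+1}=0$.

Let $\tau$ be the first $l<h$ with $\widehat N_l>M2^J$, and $\tau=h$ if there is none. We multiply (6) by the indicator of $\{\tau>l\}\in\mathcal F_l$, sum over $l<h$ and use Lemma 1(a):

$$\mathbb P(Z_\tau=0)\le\mathbb E\varphi(Z_\tau)\le\sum_{l<h}\frac{|I_l|m_l}{M}=\frac{R_h}{M}.$$

By Markov's inequality and a union bound, $\mathbb P(\tau<h)\le S_h/(M2^J)$. Outside these two events $Z_h>0$, which proves (4).

For the last claim, fix $y\in\mathcal X^*$. If the depth-$l$ node containing $y$ is a candidate, it is among the first $|I_l|\le2M$ of the list. It then forms a block by itself and is expanded. The claim follows by induction on $l$. $\square$

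**Remark 1.** Suppose that $R_h\le R$ and $S_h\le S$, with $R\le S$. Take $H=h$, $M=\lceil4R\rceil$ and $J=\lceil\log_2(2S/R)\rceil$. Then $r_n\le\delta(h)$ with probability at least $1/2$, using at most

$$20\,hR\log_2(2S/R)\tag{7}$$

expansions. Since $R\log_2(2S/R)\le2S$, this never exceeds the order of (1). With $J=1$, the last claim of Theorem 1 recovers (1) surely, up to a constant factor. WOO does not use $\ell$, so all these bounds hold for the best admissible $\ell$.

We now remove the parameters. Given $n\ge4$, define

$$\mathcal G=\{0,\ \lceil\log_2\log_2n\rceil,\ \lceil\tfrac13\log_2n\rceil,\ \lceil\log_2n\rceil\},\qquad p(i)=\frac1{10\,(1+\operatorname{dist}(i,\mathcal G))^2}.$$

The algorithm **WOO\*** runs WOO for every pair of integers $i,j\ge0$, with

$$H=2^i,\qquad J=2^j,\qquad M=\Big\lfloor\frac{p(i)p(j)\,n}{2HJ}\Big\rfloor ,$$

skipping the pairs for which $M=0$. It returns the best state found. Since $\sum_ip(i)\le\frac4{10}(\pi^2/3-1)<1$, it makes at most $n$ expansions.

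**Corollary 1.** *Let $\Lambda_h=\log_2(2S_h/R_h)$. WOO\* has $r_n\le\delta(h)$ with probability at least $1/2$ whenever*

$$n\ge4000\,hR_h\Lambda_h\log_2^2(4h)\log_2^2(4\Lambda_h).$$

*Proof.* Consider the run with $h\le H<2h$ and $\Lambda_h\le J<2\Lambda_h$. As $0\in\mathcal G$, we have $1/p(i)\le10\log_2^2(4h)$ and $1/p(j)\le10\log_2^2(4\Lambda_h)$. So $M\ge\lfloor5R_h\rfloor\ge4R_h$, and the right side of (4) is at most $3/8$. $\square$

For geometrically decreasing diameters, the last two logarithmic factors can be avoided.

**Corollary 2.** *Let $\delta(h)=c\gamma^h$ with $0<\gamma<1$, and let the instance have exponents $(d,s)$. For $n$ large enough, with probability at least $1/2$, the loss of WOO\* satisfies:*

- *$r_n=O\big((n/\log^2n)^{-1/(d-s)}\big)$ if $s<d$;*
- *$r_n\le\exp(-\Omega(n^{1/3}))$ if $s=d$.*

*The constants and the threshold on $n$ depend only on $K,c,\gamma,C,A,d,s$. In each case they are uniform over compact sets of these parameters.*

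*Proof.* We have $S_h\le K^h$. So by (4), a run with $H=J$ achieves loss $\delta(h)$ with probability at least $1/2$ provided that

$$h\log_2K\le H\quad\text{and}\quad R_h\le M/4.\tag{8}$$

Suppose $\Delta=d-s>0$. By (3), $R_h\le c_1\delta(h)^{-\Delta}$ with $c_1=AC/(\gamma^{-\Delta}-1)$. There is a constant integer $q\ge0$ such that $c_1\delta(h)^{-\Delta}\le n$ implies $h\log_2K\le2^q\log_2n$. The run $i=j=\lceil\log_2\log_2n\rceil+q$ has $M=\Omega(n/\log^2n)$. Let $h$ be the largest integer with $c_1\delta(h)^{-\Delta}\le M/4$. Then (8) holds, and maximality gives $\delta(h)\le\gamma^{-1}(4c_1/M)^{1/\Delta}$.

Suppose $s=d$. Then $R_h\le ACh$. The run $i=j=\lceil\frac13\log_2n\rceil$ has $H\ge n^{1/3}$ and $M\ge\lfloor n^{1/3}/800\rfloor$. So (8) holds for some $h=\Omega(n^{1/3})$. $\square$

**Remark 2.** Sharing the budget among $\lceil\log_2(1/\eta)\rceil$ independent copies reduces the failure probability to $\eta$.

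**Remark 3.** The earlier rates are retained surely, through the runs with $J=1$ and the last claim of Theorem 1. Let $q$ be a large constant. For $d>0$, the run $i=\lceil\log_2\log_2n\rceil+q$ has $M=\Omega(n/\log n)$ and loss $O(M^{-1/d})$. For $d=0$, the run $i=\lceil\log_2n\rceil-q$ has $2M\ge C$ and loss at most $\delta(H)=\exp(-\Omega(n))$.

### 3.3 Examples

Both examples use dyadic cubes with their centers as states, and the supremum norm.

**Example 1** (A manifold of maximizers). Let $Y\subset\mathcal X=[0,1]^D$ be a compact smooth manifold of dimension $k\ge1$. Assume that, for some $0<\beta\le\alpha$,

$$c_2\operatorname{dist}(x,Y)^\alpha\le f^*-f(x)\le c_1\operatorname{dist}(x,Y)^\beta .$$

With $\ell(x,y)=c_1\|x-y\|^\beta$, we have $\mathcal X^*=Y$ and $\delta(h)=c_12^{-\beta(h+1)}$. The cells of $I_h$ lie within distance $O(2^{-h\beta/\alpha})$ of $Y$, so comparing volumes gives $d=D/\beta-(D-k)/\alpha$. The normalized surface measure gives $s=k/\beta$. Therefore

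$$d-s=(D-k)\Big(\frac1\beta-\frac1\alpha\Big).$$

This is the exponent obtained in [Mun11] for an isolated maximizer, with the codimension of $Y$ in place of $D$. When $\alpha=\beta$, the earlier bounds are of order $n^{-\alpha/k}$, whereas WOO\* has loss $\exp(-\Omega(n^{1/3}))$.

**Example 2** (A unique maximizer). Let $\mathcal X=[-1,1]^2$ and $g(x)=|x_1|+x_2^2$, and assume $c_2g\le f^*-f\le c_1g$. Take $\ell(x,y)=4c_1\|x-y\|$. Then $\delta(l)=4c_12^{-l}$ and $|I_l|=\Theta(2^{l/2})$, so the earlier bounds for this $\ell$ are of order $n^{-2}$.

Let $\mu$ be induced by the uniform distribution on the segment $\{0\}\times[-2^{-h/2},2^{-h/2}]$. Since $g$ is 3-Lipschitz, a cell of depth $l\le h$ that meets the segment has $g(x_v)\le2^{-h}+3\cdot2^{-l}$, and so belongs to $I_l$. Also $m_l(\mu)\le\min(1,2^{h/2-l})$, whence $R_h=O(2^{h/4})$. Corollary 1 gives a loss of order $n^{-4}$, up to logarithmic factors.

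### 3.4 Comparison with previous works

**Optimistic optimization.** DIRECT [JPS93], DOO, SOO [Mun11] and SequOOL [BGV19] are deterministic. By Theorem 2 below, no analysis of them can yield Corollary 2 when $s>0$. The depth-by-depth order of WOO is taken from SequOOL. The methods of [QY16, ST25] exploit directions along which $f$ is constant, and require these to form a linear subspace. Algorithms that must certify their accuracy have to pay for the whole near-optimal set [BCG21]. WOO provides no certificate.

**Many optima and randomization.** The benefit of having many optimal arms is known for unstructured bandits [ZN20, HCMC21]. Randomization does not improve the worst-case rate over Hölder balls [Nov88]. See [Kri26] for general convex symmetric classes.

**Sampling in trees.** Weighted sampling of a search tree goes back to Knuth [Knu75], and keeping one weighted representative per stratum is due to Chen [Che92]. Strata whose size is proportional to their rank appear in quantile summaries [CKMS05]. "Go with the winners" [AV94] finds deep nodes at a cost governed by an imbalance parameter akin to the terms of $R_h$, but it must be told which nodes belong to the tree. Here membership in $I_l$ is never observed. Counting survivors against a flow, as $Z_l$ does, is a standard device for percolation on trees [Lyo90].

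## 4 When no algorithm can do better

In this section an algorithm may evaluate $f$ at any $n$ states and return any state. We treat the returned state as query number $n+1$. The arity $K$ is an absolute constant, so evaluations and expansions differ by a constant factor.

**Lemma 2.** *Let $f_0$ be a fixed function and $f$ a random one, with $\mathbb P(f(x)\ne f_0(x))\le\frac1{4(n+1)}$ for every $x$. For any randomized algorithm, there is a realization of $f$ on which $f(x(n))=f_0(x(n))$ with probability at least $3/4$.*

*Proof.* The queries made on $f_0$ are independent of $f$. With probability at least $3/4$, the two functions agree at all $n+1$ of them, and the two runs then coincide. Averaging over $f$ gives the claim. $\square$

### 4.1 Lower bounds for a known semi-metric

Let $\mathcal X=\{0,1\}^{\mathbb N}$, with cylinders as cells. Let $\ell(x,y)=\gamma^{|x\wedge y|}$, where $x\wedge y$ is the longest common prefix, and let $\delta(h)=\gamma^h$. This is a metric, and Assumptions 1, 3 and 4 hold.

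**Theorem 2.** *Let $0<d\le1/\log_2(1/\gamma)$ and $0\le s\le d$. Consider the 1-Lipschitz functions with exponents $(d,s)$ and constants $(1,4)$.*

*(a) Every deterministic algorithm has $r_n\ge(4(n+1))^{-1/d}$ on one of them.*

*(b) If $s<d$, every randomized algorithm has $r_n\ge(8(n+1))^{-1/(d-s)}$ with probability at least $3/4$ on one of them.*

*Proof.* Put $a=d\log_2(1/\gamma)$. Let $D$ be a set of positions with $|D\cap[1,l]|=\lfloor al\rfloor$ for all $l$, and let $Y_0$ be the set of sequences vanishing outside $D$. For $h\ge1$ and a nonempty closed $Y\subseteq Y_0$, define

$$f_0(x)=-\max\{\ell(x,Y_0),\gamma^{h-1}\},\qquad f(x)=\max\{f_0(x),-\ell(x,Y)\}.$$

Then $f$ is 1-Lipschitz, $f^*=0$ and $\mathcal X^*=Y$. Since $f\le-\ell(\cdot,Y_0)$, we have $|I_l|\le2^{\lfloor al\rfloor}\le\delta(l)^{-d}$. Outside the depth-$h$ cells that meet $Y$, we have $f=f_0\le-\gamma^{h-1}$.

(a) Let $h$ be minimal with $2^{\lfloor ah\rfloor}\ge2(n+1)$. Obtain $Y$ by removing from $Y_0$ the depth-$h$ cells containing the queries made on $f_0$. At least half of the uniform measure on $Y_0$ remains. Conditioning on $Y$ therefore gives $\mu(X_v)\le4\delta(|v|)^d\le4\delta(|v|)^s$. The runs on $f$ and $f_0$ coincide, so the loss is at least $\gamma^{h-1}\ge(4(n+1))^{-1/d}$.

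(b) Choose $E\subseteq D$ with $|E\cap[1,l]|=\lfloor\frac sd\lfloor al\rfloor\rfloor$ for all $l$. Obtain $Y$ from $Y_0$ by fixing the positions in $D\setminus E$ to independent random bits. The uniform measure on $Y$ satisfies $\mu(X_v)\le4\delta(|v|)^s$. A given depth-$h$ cell meets $Y$ with probability at most $2\gamma^{(d-s)h}$. Take $h$ minimal with $\gamma^{(d-s)h}\le\frac1{8(n+1)}$ and apply Lemma 2. $\square$

### 4.2 Lower bounds for an unknown semi-metric

From now on, $\mathcal X$ is the set of finite and infinite words over an alphabet of $K$ letters, one of which is called $0$. The nodes are the finite words, and $x_v=v$. The cell $X_v$ consists of the words that begin with $v$, after finite words are padded with infinitely many zeros.

**Lemma 3.** *Let $\delta$ be positive and strictly decreasing, and let $Y$ be a nonempty set of infinite words on which $f=f^*$. Suppose that $f\ge f^*-\delta(0)$ everywhere, and that $f(v)\ge f^*-\delta(|v|)$ for every finite prefix $v$ of a word of $Y$. Then Assumptions 1–4 hold for some $\ell$, with $Y\subseteq\mathcal X^*$.*

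*Proof.* For $x\ne y$, let $\ell(x,y)$ be the minimum of $\delta(|v|)$ over the finite words $v\in\{x,y\}$ such that $x,y\in X_v$. Set $\ell(x,y)=\delta(0)$ if there is no such $v$, and $\ell(x,x)=0$. Assumptions 1 and 3 are immediate.

If $y\notin X_v$, then either $\ell(v,y)=\delta(0)$, or $y$ is finite with $v\in X_y$ and $\ell(v,y)=\delta(|y|)$. In the second case $|y|<|v|$, since otherwise $X_y\subseteq X_v$. In both cases $\ell(v,y)>\delta(|v|)$, which gives Assumption 4 with $\nu=1$.

Finally, for $y\in Y$ and $x\ne y$, we have $\ell(x,y)=\delta(|x|)$ if $x$ is a prefix of $y$, and $\ell(x,y)=\delta(0)$ otherwise. Hence $y\in\mathcal X^*$. $\square$

We first show that each of the three factors in (7) is needed.

**Theorem 3.** *Let $K=2$, $4h\le R\le S\le2^{h/2}$ and $n+1\le\frac1{384}hR\log_2(2S/R)$. For any randomized algorithm, there is an instance with $R_h\le R$ and $S_h\le S$ on which $\mathbb P(r_n>\delta(h))\ge3/4$.*

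*Proof.* Let $z(v)$ be the number of leading zeros of a finite word $v$, without padding. Put $f_0(v)=\min(z(v),h)-h-1$, and $f_0=-h-1$ on infinite words.

Let $r=\lfloor\log_2(R/4)\rfloor$ and $T=\lfloor\log_2(S/R)\rfloor$. Draw $j\in\{1,\dots,\lfloor h/2\rfloor\}$, $t\in\{0,\dots,T\}$ and $\xi\in\{0,1\}^{\mathbb N}$, uniformly and independently. Set $p=j+t+r\le h$ and

$$Y=\{0^{j-1}1\,y\,\xi:\ y\in\{0,1\}^t\}.$$

Let $f=0$ on $Y$ and on its prefixes of length at least $p$, and $f=f_0$ elsewhere. Define

$$\delta(l)=2^{-l-1}+\big(h+1-\min(l,j-1)\big)\mathbf 1\{l<p\}.$$

Lemma 3 applies. For $l<p$, the set $I_l$ consists of the words with $z(v)\ge\min(l,j-1)$. So $|I_l|$ equals $1$ for $l<j$, $2^{l-j+1}$ for $j\le l<p$, and $2^t$ for $l\ge p$. The uniform measure on $Y$ has $m_l=2^{-\min(l-j,t)}$ for $l\ge j$. It follows that

$$R_h\le2h+2^{r+1}\le R,\qquad S_h\le2^t(h+2^{r+1})\le S .$$

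A fixed infinite word belongs to $Y$ with probability zero. The value of a word $v$ of length $l$ can change only if $j=z(v)+1$ and $l-j-t\ge r$. It then changes with probability $2^{-(l-j-t)}$. Summing over $t$ gives

$$\mathbb P(f(v)\ne f_0(v))\le\frac{2^{1-r}}{\lfloor h/2\rfloor(T+1)}\le\frac{96}{hR\log_2(2S/R)} .$$

Lemma 2 concludes the proof, since $f^*-f_0\ge1>\delta(h)$. $\square$

We next turn to the two rates of Corollary 2.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, for all large $n$ and every randomized algorithm, the following hold.*

*(a) For $K=4$, there is an instance with $\delta(h)=2\gamma^h$, $\gamma\in[2^{-1/2},2^{-1/5}]$, exponents satisfying $d\le9$ and $2\le d-s\le4$, and constants at most $C_0$, on which*

$$\mathbb P\big(r_n\ge c_0(n/\log^2n)^{-1/(d-s)}\big)\ge3/4 .$$

*(b) For $K=32$, there is an instance with $\delta(h)=\gamma^h$, $\gamma\in[1/4,1/2]$, exponents $d=s\in[1/4,2]$, and constants at most $C_0$, on which*

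$$\mathbb P\big(r_n\ge\exp(-C_0n^{1/3}\log^2n)\big)\ge3/4 .$$

*Proof of (a).* Letters are pairs of bits, so a word has two *tracks*. Let $z(v)$ count the leading zeros of the first track. Put $f_0(v)=-2^{-z(v)}$, and $f_0=-1$ on infinite words.

Let $r$ be the least multiple of 4 with $r^22^r\ge256(n+1)$, so that $2^r=O(n/\log^2n)$. Draw integers $j\in(r/4,r/2]$ and $h\in(r,5r/4]$ uniformly and independently, and set

$$a=j/h\in[\tfrac15,\tfrac12],\qquad\beta=2-(j+r)/h\in[\tfrac12,1],\qquad\gamma=2^{-a}.$$

Define a set $Y$ of infinite words as follows. The first track is $0^j1$ followed by a fixed sequence of independent random bits. The second track is free at the positions $i$ with $\lfloor\beta i\rfloor>\lfloor\beta(i-1)\rfloor$, and is fixed to independent random bits elsewhere. Let $f=2^{-j}=\gamma^h$ on $Y$ and on its prefixes of length at least $h$, and $f=f_0$ elsewhere.

A prefix of $Y$ of length $l<h$ has $z=\min(l,j)\ge al$. Its gap to $f^*$ is thus at most $\gamma^h+\gamma^l\le\delta(l)$, and Lemma 3 applies. A node of $I_l$ is either a prefix of $Y$ or has $z\ge al-1$, so $|I_l|\le3\cdot2^{(2-a)l}$. The uniform measure on $Y$ gives mass at most $2\cdot2^{-\beta l}$ to a cell of depth $l$. Hence (2) holds with bounded constants and

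$$d=(2-a)/a,\qquad s=\beta/a,\qquad d-s=r/j .$$

The value of a word $v$ of length $l$ can change only if $j=z(v)$ and $h\le l$. It then changes with probability at most

$$2^{-(l-j-1)}\,2^{-(1-\beta)l}\le2^{1-r-(l-h)} .$$

Averaging over the $r^2/16$ pairs $(j,h)$ gives $\mathbb P(f(v)\ne f_0(v))\le64/(r^22^r)$. For an infinite word this probability is zero. By Lemma 2, for some realization the loss is at least $2^{-j}=(2^r)^{-1/(d-s)}$ with probability at least $3/4$. $\square$

When $s=d$, a constant fraction of every $I_h$ leads to a maximizer, so the maximizers cannot be hidden in a small part of it. Instead we make the *typical* branches hard to find. They are distinguished by a branching rate that is larger by a factor $1+\Theta(1/k)$, which takes order $k^2$ queries to detect. We then place $k$ such problems at $k$ different smoothness levels.

*Proof of (b).* Let $k$ and $N$ be the least powers of two with $k^3\ge450(n+1)$ and $N\ge\max(4(n+1),2k)$. Put

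$$L=1+\log_2N,\qquad m=\lceil18\ln(10(n+1))\rceil,\qquad H=(m+1)kL=O(n^{1/3}\log^2n).$$

The alphabet is $\{0,1\}\times\{0,\dots,7\}\times\{0,1\}$, so a word has three tracks.

*Step 1: the first two tracks.* A *label* is a number $a\in\{0,\frac1k,\dots,\frac{k-1}k\}$. Let $a_h$ be $a$ truncated to $\lfloor\log_2h\rfloor$ binary digits, with $a_0=0$, and put $g_a(h)=\lfloor ha_h\rfloor$. Then $ah-3<g_a(h)\le ah$, and the increments of $g_a$ lie in $\{0,1,2,3\}$.

Let $T_a$ be the tree of two-track words defined by two conditions. The first track has the $i$-th digit of $a$ at position $2^i$ for each $i\ge1$, and zeros elsewhere. At each position $h$, the entry of the second track is less than $2^{g_a(h)-g_a(h-1)}$.

Level $h$ of $T_a$ has $2^{g_a(h)}$ words. It depends only on $a_h$, and each of its words determines $a_h$. Distinct truncations differ by at least $1/h$, so they give distinct values of $g_a(h)$. For $h\ge k$ we have $a_h=a$.

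*Step 2: the third track.* Cut binary words into *segments* of $L$ bits, and group these into *windows* of $k$ segments, numbered from 0. Given $\xi\in\{0,1\}^m$, put $\xi_j=0$ for $j=0$ and for $j>m$. Window $j$ of a word is *rich* if its first bit equals $\xi_j$, and *poor* otherwise. A word of length at least $H$ is *winning* if at least $2m/3$ of its windows $1,\dots,m$ are rich.

For each word of length $1$ modulo $L$, its $N$ extensions to the end of the current segment form a *pool*. Some words in each pool are declared open, and the others closed. This defines a tree $P$, consisting of the words whose segment-ending prefixes are all open. We use two kinds of trees.

- In a *biased* tree, a pool has $\frac N2(1+\frac1k)$ open words in a rich window and $\frac N2(1-\frac1k)$ in a poor one.
- In a *neutral* tree, window 0 is as in a biased tree, and each later pool has $N/2$ open words.

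The open sets in window 0 are fixed and common to all trees. All other open sets are drawn uniformly and independently, with the stated sizes.

Let $\theta_\pm=(1\pm1/k)^k$, so that $2\le\theta_+\le e$ and $\theta_-\le1/e$. Define $b\in[\sqrt2,2]$ by

$$b^{kL}=N^k(\theta_++\theta_-)/2 .$$

A word of $P$ made of complete windows has exactly $b^{kL}$ continuations through the next window if $P$ is biased, and at most that many if $P$ is neutral. For $0\le t<kL$ and $i=\lfloor t/L\rfloor$, we have $2^{t-i-1}\le b^t\le e2^{t-i}$. Such a word has at most $e2^{t-i}$ continuations by $t$ bits. So in both kinds of trees,

$$\#\{u\in P:|u|=h\}\le2e\,b^h.\tag{9}$$

Each of these partial continuations can be completed to the end of the window in at most

$$2^{(i+1)L-t}\,eN^{k-i-1}=2e\,2^{-(t-i)}N^k\le2e^2b^{kL-t}$$

ways. In a biased tree, let $\pi$ be the measure on branches that chooses each successive window uniformly among its continuations. Then $\pi$ gives mass at most $2e^2b^{-h}$ to any word of length $h$. Under $\pi$, a window is poor with probability $\theta_-/(\theta_++\theta_-)<1/6$. By Markov's inequality, the winning branches have mass at least $1/2$.

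*Step 3: the instances.* Give each label $a'$ an independent tree $P^{a'}$. Under $\mathbb P_0$, all these trees are neutral. Under $\mathbb P_{a,\xi}$, the tree $P^a$ is biased and the others are neutral.

Write $\gamma(t)=2^{t-2}$. If $v$ has length $h<H$ and lies in $T_{a'}\times P^{a'}$ for some $a'$, set $f_0(v)=-\gamma(a'_h)^h$. Set $f_0=-1$ elsewhere. Note that $f_0\le-4^{-H}$ everywhere.

Under $\mathbb P_{a,\xi}$, let $\delta(h)=\gamma(a)^h$, and let $Y$ be the set of infinite branches of $T_a\times P^a$ whose third track is winning. Let $f=0$ on $Y$, let $f(v)=-\delta(|v|)$ on the prefixes of $Y$ of length at least $H$, and let $f=f_0$ elsewhere. Since $a_h\le a$, Lemma 3 applies.

A node of $I_h$ lies in some $T_{a'}\times P^{a'}$ with $a'_h\le a$. Level $h$ of this product depends only on $a'_h$, because the trees $P^{a'}$ agree below depth $k$. By Step 1 and (9),

$$|I_h|\le2e\,b^h\sum_{0\le g\le ah}2^g\le4e\,(2^ab)^h .$$

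Let $\mu$ be the product of the uniform measure on the branches of $T_a$ and of $\pi$ conditioned on winning. It gives mass at most $32e^2(2^ab)^{-h}$ to a cell of depth $h$. So every realization has constants $(4e,32e^2)$ and exponents

$$d=s=\frac{a+\log_2b}{2-a}\in[\tfrac14,2].$$

*Step 4: the algorithm does not find a winning word.* Run the algorithm on $f_0$. A query involves the random pools only if its length lies strictly between $kL$ and $H$ and its first two tracks lie in some $T_{a'}$. The label $a'$ is then unique. We answer the query by inspecting its segment-ending prefixes in $P^{a'}$ in order, stopping at the first closed one. The *transcript* consists of the algorithm's random seed and the results of these inspections.

A query inspects at most one word per pool. So when a new word of a random pool is inspected, the status of at most $N/4$ words of that pool is known. Under $\mathbb P_0$, its conditional probability of being open lies in $[1/3,2/3]$. Each query therefore inspects at most 3 new words of random pools in expectation. Hence some label $a$ receives at most $3(n+1)/k$ such inspections in expectation under $\mathbb P_0$. Fix this label.

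Under $\mathbb P_{a,\xi}$, the conditional probabilities are unchanged for the other labels. For the label $a$, they change by at most $\frac{N/(2k)}{3N/4}=\frac2{3k}$, and so remain in $[1/4,3/4]$. The Kullback–Leibler divergence between Bernoulli laws satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, which is here at most $3/k^2$. By the chain rule, the laws of the transcript satisfy

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a,\xi})\le9(n+1)/k^3\le1/50$$

for every $\xi$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Let $E_\xi$ be the event that some query has a winning third track. The law $\mathbb P_0$ does not depend on $\xi$. For uniformly random $\xi$, Hoeffding's inequality shows that a fixed word is winning with probability at most $e^{-m/18}$. So some $\xi$ has $\mathbb P_0(E_\xi)\le(n+1)e^{-m/18}\le1/10$, and therefore $\mathbb P_{a,\xi}(E_\xi)\le1/5$.

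Outside $E_\xi$, the runs on $f$ and $f_0$ coincide, and $r_n\ge4^{-H}$. Averaging over the trees gives a fixed instance on which this holds with probability at least $4/5$. $\square$

**Remark 4.** Theorems 3 and 4 use the full generality of Assumptions 1–4, with $d$ understood in the counting sense (2). Their semi-metrics constrain $f$ near a maximizer only at the states $x_v$. They do not exclude smaller logarithmic factors, or an exponent larger than $1/3$, for more regular classes such as that of Example 1.

## 5 Conclusions

The cost of optimizing without knowing the smoothness is governed by the reduced count $R_h$, rather than by the number $S_h$ of near-optimal cells. In the range covered by Theorem 3, the optimal budget for accuracy $\delta(h)$ is of order $hR_h\log(2S_h/R_h)$. The guarantee of SOO corresponds to the extreme case $R_h=S_h$. For geometric diameters, randomization lowers the dimension from $d$ to $d-s$, and it gives stretched-exponential convergence when the two are equal.

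Three questions remain: (i) closing the factor $\log^2n$ between the upper and lower exponents when $s=d$; (ii) finding the best rate for $s=d$ when the smoothness controls $f$ on whole cells; and (iii) deciding whether the two squared logarithms in Corollary 1 can be reduced for arbitrary sequences $\delta$.
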